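# Tight Worst-Case Lower Bounds on the Size of Markov Equivalence Classes of Cyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahn, Eberhardt and Schulman showed that the Markov equivalence class of a uniformly random directed cyclic graph on $n$ vertices has expected size $2^{\Omega(n)}$. We replace this average-case bound by bounds that hold for every graph, and we construct examples showing their limits. Among graphs with at least $m$ edges, the smallest equivalence class has size $2^{\max\{0,\,2m-n^2\}+O(n)}$. For strongly connected graphs, the critical edge density drops from $1/2$ to $7/20$. Above this density, every class has $2^{\Omega(n^2)}$ members. Below it, some graphs are determined up to reversing cycles, and their classes have at most $n!$ members. For the minimum out-degree of a strongly connected graph, the corresponding threshold is $n/3$.

## 1 Introduction

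Conditional independence tests determine a causal graph only up to Markov equivalence. The number of graphs in a Markov equivalence class (MEC) therefore measures how much such tests leave undecided. For a uniformly random directed acyclic graph (DAG), this number has bounded expectation [Schmid and Sly, 2024]. It has also been studied for sparse random DAGs [Jahn et al., 2025], preferential attachment graphs [Engel and Schmid, 2026] and trees [Radhakrishnan et al., 2018].

Much less is known for directed cyclic graphs (DCGs), which model feedback. Their Markov equivalence was characterized by Richardson [1997] and by Claassen and Mooij [2023]. Richardson [1996] observed that the orientation of a cycle cannot be identified. Jahn et al. [2025] turned this observation into an explicit reversal operation and deduced that $\mathbb E|\mathrm{MEC}(G)|\ge 2^{\Omega(n)}$ for a uniformly random DCG. To our knowledge, this is the best previous asymptotic lower bound for DCGs. For acyclic directed mixed graphs they obtained $2^{\Omega(n^2)}$ from a second mechanism: *underdetermined edges*, whose deletion does not change the class.

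For DCGs, the uniform average turns out to be degenerate. Almost all DCGs have no d-separations at all, and so they lie in a single class (see Section 2.2). This says nothing about graphs that do encode independences. We therefore ask how large the class of a DCG *must* be, given only its density.

In this paper, we answer this question up to a factor $2^{O(n)}$. We then find the critical density for strongly connected graphs, where one might expect the abundance of cycles to force larger classes. It does, but only from $\frac7{20}n^2$ edges on. Up to that point, the reversal operation of Jahn et al. can account for the entire class. Beyond it, quadratically many underdetermined edges are unavoidable.

Our lower bound borrows its first step from Füredi's [1992] work on diameter-2-critical graphs: set aside $o(n^2)$ edges, and charge each remaining indispensable edge to a pair of vertices with disjoint neighborhoods. In our setting this leads to a different extremal problem, whose value is $7/20$. Our construction requires a graph with a unique cover by $n$ cliques. Related identifiability results are known for random intersection graphs [Nikoletseas et al., 2012, Göbel et al., 2025]. The cliques there have sublinear size, whereas ours must have linear size and overlap almost completely.

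### 1.1 Our Results

All classes are taken among DCGs, with respect to d-separation. Our main result concerns strongly connected graphs.

**Theorem 1.** *Fix $\varepsilon>0$ and let $n$ be sufficiently large.*

*(a) Every strongly connected DCG $G$ with $n$ vertices and $m$ edges satisfies*
$$|\mathrm{MEC}(G)|\ge 2^{\,m-(7/20+\varepsilon)n^2}.$$

*(b) There is a strongly connected DCG $G$ with $n$ vertices and at least $(7/20-\varepsilon)n^2$ edges such that every member of $\mathrm{MEC}(G)$ arises from $G$ by reversing vertex-disjoint cycles. In particular, $|\mathrm{MEC}(G)|\le n!$.*

The proof also solves the extremal problem for underdetermined edges.

**Corollary 2.** *The maximum number of edges in a strongly connected DCG on $n$ vertices with no underdetermined edge is $(7/20+o(1))n^2$.*

Under a degree condition, the coefficient of $n^2$ in the exponent jumps at the threshold.

**Theorem 3.** *Fix $\varepsilon>0$ and let $n$ be sufficiently large.*

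*(a) Every strongly connected DCG $G$ on $n$ vertices with minimum out-degree at least $(1/3+\varepsilon)n$ satisfies $|\mathrm{MEC}(G)|\ge 2^{n^2/12}$.*

*(b) If $3$ divides $n$, there is a strongly connected DCG $G$ on $n$ vertices with all in- and out-degrees at least $(1/3-\varepsilon)n$ and $|\mathrm{MEC}(G)|\le 8\cdot n!$.*

Without any connectivity assumption, we determine the exponent at every density.

**Theorem 4.** *For $0\le m\le n(n-1)$, let $\mu(n,m)$ be the minimum of $|\mathrm{MEC}(G)|$ over all DCGs with $n$ vertices and at least $m$ edges. Then, uniformly in $m$,*
$$\log_2\mu(n,m)=\max\{0,\,2m-n^2\}+O(n).$$

Section 2 collects definitions and known tools. Section 3 proves part (a) of Theorems 1 and 3. Section 4 proves part (b) of both, together with Corollary 2. Theorem 4 is proved in Section 5, and Section 6 lists open problems. The proofs of two technical propositions are in the appendix.

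## 2 Preliminaries

### 2.1 Graphical Models

A *DCG* is a directed graph without loops on a labeled vertex set $V$ with $|V|=n$. It may contain both $u\to v$ and $v\to u$, which we count as a cycle. It is *strongly connected* if every vertex has a directed path to every other vertex. We write $\mathrm{An}(A)$ for the set $A$ together with all vertices that have a directed path into $A$. The set $A$ is *ancestral* if $\mathrm{An}(A)=A$.

The *family* of a vertex $c$ is $F(c)=F_G(c)=\{c\}\cup\mathrm{Pa}(c)$. Dually, $R(y)=\{c: y\in F(c)\}$ consists of $y$ and its children. The *moral graph* $M(G)$ is the undirected graph in which two vertices are adjacent if some family contains both.

Given a cycle $v_1\to\dots\to v_k\to v_1$, the operation Reverse of Jahn et al. [2025] makes the old family of $v_{i+1}$ the new family of $v_i$, for every $i$ modulo $k$. This is what we mean by *reversing* the cycle. Suppose that $F_H(c)=F_G(\pi(c))$ for a permutation $\pi$ of $V$. Since $c\in F_G(\pi(c))$, the nontrivial cycles of $\pi$ are vertex-disjoint cycles of $G$, and $H$ arises by reversing them. The same permutations appear in the work of Lacerda et al. [2008] on linear non-Gaussian models.

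### 2.2 Markov Equivalence

A path specifies which edge it uses between consecutive vertices. An inner vertex is a *collider* if both of its edges on the path point into it. Vertices $u,v\notin Z$ are *d-separated given $Z$* if every path between them has a non-collider in $Z$ or a collider outside $\mathrm{An}(Z)$. The class $\mathrm{MEC}(G)$ consists of all DCGs on $V$ with the same d-separations as $G$. We use d-separation only through the following criterion.

**Lemma 5** (Lauritzen et al. [1990] for DAGs, Spirtes [1995] for DCGs). *The vertices $u,v$ are d-separated given $Z$ if and only if every path between them in the moral graph of $G[\mathrm{An}(\{u,v\}\cup Z)]$ meets $Z$.*

**Corollary 6.** *Markov equivalent DCGs have the same moral graph. Strongly connected DCGs with the same moral graph are Markov equivalent.*

*Proof.* For the first claim, take $Z=V\setminus\{u,v\}$. For the second, note that the only nonempty ancestral set is $V$. $\square$

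In a uniformly random DCG, with probability $1-O(n^2(3/4)^n)$, any two vertices have a common child and are joined by directed paths of length two in both directions. By Corollary 6, one class thus contains $(1-o(1))2^{n(n-1)}$ graphs. This is the degeneracy mentioned in the introduction.

### 2.3 Combinatorial Tools

In a bipartite graph, a pair $(U,C)$ of vertex sets on opposite sides is *$\rho$-regular* if the following holds. Whenever $U'\subseteq U$ and $C'\subseteq C$ satisfy $|U'|\ge\rho|U|$ and $|C'|\ge\rho|C|$, the edge densities of $(U',C')$ and $(U,C)$ differ by at most $\rho$.

**Lemma 7** (Szemerédi [1978], bipartite form). *For every $\rho>0$ there is $K$ such that the following holds for large $n$. Both sides of any bipartite graph on $n+n$ vertices can be partitioned into parts of size at least $n/K$ so that at most $\rho n^2$ edges lie in pairs of parts that are not $\rho$-regular.*

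We also use Harris's [1960] inequality, which states that decreasing events $\mathcal E_i$ on independent bits satisfy $\Pr(\bigcap_i\mathcal E_i)\ge\prod_i\Pr(\mathcal E_i)$. The remaining tools are Hoeffding's inequality and the theorems of Hall and Mantel.

## 3 Strongly Connected Graphs

We bound the class of a strongly connected DCG $G$ from below by finding one sparse subgraph in it. A *core* of $G$ is a strongly connected spanning subgraph with moral graph $M(G)$. Adding edges of $G$ to a core gives another core, so Corollary 6 yields the following.

**Observation 8.** *If $G$ has $m$ edges and a core with $m_0$ edges, then it has at least $2^{m-m_0}$ cores. All cores belong to $\mathrm{MEC}(G)$, and every edge outside a core is underdetermined.*

A core must keep each edge of $M(G)$ inside some family. A small random sample of edges takes care of all pairs that lie in many families. Any other pair may need two edges of its own. However, after setting aside $o(n^2)$ edges, we can arrange that almost all such pairs need at most one more. The next definition describes the resulting situation.

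**Definition 9.** Let $Q(c)\subseteq V$ for $c\in V$. A pair of distinct vertices is *split* if no set $Q(c)$ contains both. A set $E^*\subseteq\{(y,c):y\in Q(c)\}$ is *chargeable* if there is an injection $\varphi$ from $E^*$ to the split pairs such that $y\in\varphi(y,c)$ for all $(y,c)\in E^*$.

**Proposition 10.** *Fix $\eta>0$, let $n$ be large, and let $G$ be strongly connected. There are sets $Q(c)\subseteq F(c)$ with $\sum_c|F(c)\setminus Q(c)|\le\eta n^2$, and a chargeable set $E^*$, such that $G$ has a core with at most $|E^*|+\eta n^2$ edges.*

The proof is in Appendix A. Large sets $Q(c)$ offer many pairs $(y,c)$, but they leave few split pairs to charge. The next lemma finds the exact balance.

**Lemma 11.** *For any sets $Q(c)\subseteq V$, $c\in V$, every chargeable set has at most $\frac7{20}n^2$ elements.*

*Proof.* Put $\lambda=n/10$. List the sets as $Q_1,\dots,Q_n$, with sizes $a_1\ge\dots\ge a_n$. Define
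$$B_i=Q_i\setminus\bigcup_{j<i}Q_j,\qquad b_i=|B_i|,\qquad r_i=n-b_1-\dots-b_i.$$
Let $B_{n+1}$ be the set of vertices in no $Q_i$. Set $w_i=1-\lambda/a_i$ if $i\le n$ and $a_i>\lambda$, and $w_i=0$ otherwise. Then $w_1\ge w_2\ge\cdots$. Give each $y\in B_i$ the weight $w(y)=w_i$, and give each pair of vertices the larger of its two weights.

Every $y\in Q_i$ satisfies $0\le1-w(y)\le\lambda/a_i$. For a chargeable set $E^*$, this gives
$$\sum_{(y,c)\in E^*}(1-w(y))\le\lambda n=10\lambda^2. \tag{1}$$

The sum of $w(y)$ over $E^*$ is at most the total weight of the split pairs. A pair inside one block $B_i$ is either not split or has weight zero. The pairs meeting two different blocks have total weight $\sum_i w_ib_ir_i$. Among these, the $b_i(a_i-b_i)$ pairs between $B_i$ and $Q_i\setminus B_i$ are not split, and each has weight at least $w_i$. They are distinct for distinct $i$, because their later block is $B_i$. Subtracting them gives
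$$\sum_{(y,c)\in E^*}w(y)\le\sum_{i=1}^n w_ib_i(r_{i-1}-a_i). \tag{2}$$

We bound this sum with a potential function. For $0\le x\le n$, let
$$\Phi(x)=\sup\sum_{i\ge1}(x_{i-1}-x_i-\lambda)\,x_i,$$
where $x_0=x$ and the supremum is over all finitely supported sequences $x_1,x_2,\dots\ge0$. Clearly $\Phi\ge0$. As a supremum of nondecreasing affine functions, $\Phi$ is nondecreasing and convex. The choice $x_1=x-a$ shows that
$$\Phi(x)\ge(a-\lambda)(x-a)+\Phi(x-a)\qquad(0\le a\le x). \tag{3}$$

We claim that $\Phi(n)\le25\lambda^2$. With $d_i=x_{i-1}-x_i$, the sum defining $\Phi(n)$ equals
$$\tfrac12n^2-\tfrac12\sum_{i\ge1} d_i^2-\lambda\sum_{i\ge1} x_i.$$
Adding the inequalities $\frac12d_i^2\ge(5-i)\lambda d_i-\frac12(5-i)^2\lambda^2$ for $i=1,\dots,4$ yields
$$\tfrac12\sum_{i\ge1} d_i^2\ge\lambda(4n-x_1-x_2-x_3-x_4)-15\lambda^2.$$
Hence $\Phi(n)\le(50-40+15)\lambda^2$, as claimed.

Now consider a term of (2) with $\lambda<a_i\le r_{i-1}$. By (3), and then by convexity and $b_i\le a_i$,
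$$w_ib_i(r_{i-1}-a_i)\le\frac{b_i}{a_i}\bigl(\Phi(r_{i-1})-\Phi(r_{i-1}-a_i)\bigr)\le\Phi(r_{i-1})-\Phi(r_i).$$
Every other term is nonpositive, so it is also at most $\Phi(r_{i-1})-\Phi(r_i)$. Thus (2) is at most $\Phi(n)\le25\lambda^2$. Adding (1), we get $|E^*|\le35\lambda^2=\frac7{20}n^2$. $\square$

*Proof of Theorem 1, part (a).* By Proposition 10 with $\eta=\varepsilon$ and Lemma 11, $G$ has a core with at most $(7/20+\varepsilon)n^2$ edges. Apply Observation 8. $\square$

*Proof of Theorem 3, part (a).* We may assume $\varepsilon<1$. Apply Proposition 10 with $\eta=\varepsilon^2/2$. Every vertex lies in more than $(1/3+\varepsilon)n$ families. So all but at most $\varepsilon n/2$ vertices lie in more than $n/3$ of the sets $Q(c)$. Among any three such vertices, two share a set $Q(c)$. By Mantel's theorem, there are at most $n^2/4+\varepsilon n^2/2$ split pairs.

Hence $G$ has a core with at most $(1/4+\varepsilon)n^2$ edges. Since $G$ has at least $(1/3+\varepsilon)n^2$ edges, Observation 8 completes the proof. $\square$

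## 4 Dense Graphs with Small Classes

The proof of Lemma 11 suggests using four blocks with sizes in the ratio $4:3:2:1$, where each family consists of one block and one vertex from a smaller block. Taken literally, this produces an almost complete moral graph, which has far too many clique covers. We remove the unwanted covers by deleting a small random fraction of the pairs between blocks.

**Definition 12.** Fix $0<\delta\le1/10$ and put $p=1-\delta$. Partition $V$ into blocks $A_1,\dots,A_r$, where $r\le4$, $|A_i|\ge n/11$, and
$$\sum_{i<j}\min\{|A_i|,|A_j|\}=n. \tag{4}$$
Let $\Gamma$ be the undirected graph in which each pair of vertices from different blocks is an edge independently with probability $p$.

- For $U\subseteq V\setminus A_i$, let $N_i(U)$ be the set of common neighbors of $U$ in $A_i$.
- A set is *cross-complete* if any two of its vertices from different blocks are adjacent in $\Gamma$.
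- A *position* is a pair $(u,i)$ with $u\notin A_i$. Its *star* is $\{u\}\cup N_i(\{u\})$.
- A *scheme* is a set of positions obtained by choosing, for every $i<j$, one of the sets $A_j\times\{i\}$ and $A_i\times\{j\}$, and taking the union.

The stars of a scheme are cross-complete, and every edge of $\Gamma$ lies in exactly one of them. By (4), a scheme has at least $n$ positions. The key property is that no other cover is as economical as a smallest scheme.

**Proposition 13.** *With probability $1-o(1)$, the following holds. If $n$ cross-complete sets, repetitions allowed, cover all edges of $\Gamma$, then they are the stars of a scheme with exactly $n$ positions.*

Counting edges is not enough to prove this. A set with two vertices outside a block can cover almost twice as many edges as a star. Instead, we show that such sets always leave some edges uncovered. The full argument is in Appendix B.

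*Proof of Theorem 1, part (b).* Take $\delta=\min\{\varepsilon,1/10\}$ and $k=\lfloor n/10\rfloor$, and use blocks of sizes
$$|A_1|=4k,\qquad |A_2|=n-7k,\qquad |A_3|=2k,\qquad |A_4|=k.$$
These sizes decrease strictly and satisfy (4). The only scheme with $n$ positions is therefore
$$P=\{(u,i):u\in A_j,\ i<j\}.$$
We assign its stars to the vertices as their families.

Put $A_1'=A_1$. Fix subsets $A_2'\subseteq A_2$ of size $3k$ and $A_3'\subseteq A_3$ of size $k$. Define
$$Z=V\setminus(A_1'\cup A_2'\cup A_3'),\qquad B_1=A_2'\cup A_3',\qquad B_2=A_3\cup A_4,\qquad B_3=A_4.$$
Then $|B_i|=|A_i'|$, and $P$ is the disjoint union of $Z\times\{1\}$ and the three sets $B_i\times\{i\}$. By Hoeffding's inequality, we can fix $\Gamma$ that satisfies Proposition 13 and has the following properties:

- it has at least $(7/20-\varepsilon)n^2$ edges, the expected number being $(p+o(1))\frac7{20}n^2$;
- for $i\le3$, every vertex outside $A_i$ is adjacent to at least $3/4$ of $A_i'$, and every vertex of $A_i$ is adjacent to at least $3/4$ of $B_i$.

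By Hall's theorem, $\Gamma$ contains a perfect matching $\pi_i:A_i'\to B_i$ for each $i\le3$. For $v\in A_i'$, let $F(v)$ be the star of $(\pi_i(v),i)$. For $v\in Z$, let $F(v)$ be the star of $(v,1)$. In both cases $v\in F(v)$, so these families define a DCG $G$. It has as many edges as $\Gamma$.

We check that $G$ is strongly connected. All in- and out-degrees of $G[A_i']$ are at least $|A_i'|/2$, so $G[A_i']$ is strongly connected. Every vertex of $B_i$ has a child in $A_i'$, and every vertex of $Z\supseteq A_4$ has a parent in $A_1'$. We can therefore travel
$$A_1'\to A_4\to A_3'\to A_2'\to A_1'.$$
Finally, every $v\in Z$ has a child in $A_2'$, because either $v\in B_2$, or $v\in A_2$ and $v$ has a $\Gamma$-neighbor in $B_2$.

Between different blocks, $M(G)$ coincides with $\Gamma$. If $H\in\mathrm{MEC}(G)$, then $M(H)=M(G)$ by Corollary 6. So the $n$ families of $H$ are cross-complete and cover $\Gamma$. By Proposition 13, they are a permutation of the families of $G$. As noted in Section 2.1, $H$ then arises from $G$ by reversing vertex-disjoint cycles. $\square$

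*Proof of Corollary 2.* A strongly connected graph without underdetermined edges is its own only core, so Proposition 10 and Lemma 11 give the upper bound. For the graph just constructed, all members of the class have the same number of edges. Hence none of its edges is underdetermined. $\square$

*Proof of Theorem 3, part (b).* Use the same $\delta$ and three blocks of size $n/3$. Obtain $G$ by directing the edges of $\Gamma$ from $A_i$ to $A_{i+1}$, with indices modulo $3$. With probability $1-o(1)$, all in- and out-degrees are $(p+o(1))n/3$. Every vertex of $A_i$ then reaches every vertex of $A_{i+2}$ in two steps, so $G$ is strongly connected.

The families of $G$ are the stars of a scheme, so $M(G)$ again coincides with $\Gamma$ between blocks. By Corollary 6 and Proposition 13, the families of any $H\in\mathrm{MEC}(G)$ are the stars of one of the eight schemes, in some order. $\square$

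## 5 General Directed Cyclic Graphs

Write $\bar m=n(n-1)-m$ for the number of absent edges. The lower bound in Theorem 4 says that the class has at least $2^{m-\bar m-O(n)}$ members. We first prove this for one strong component, by counting cores.

**Lemma 14.** *There is an absolute constant $C$ such that every strongly connected DCG has at least $2^{m-\bar m-Cn}$ cores.*

*Proof.* By increasing $C$, we may assume that $n$ is large.

**Case 1:** $\bar m\ge n^2/100$. Put $\alpha=m/n^2\le0.99$, and apply Proposition 10 with $\eta=10^{-5}$. Some set $Q(c)$ has at least $(\alpha-\eta)n$ elements, and no pair inside it is split. Hence there are at most $(\frac{1-\alpha^2}2+\eta)n^2$ split pairs. So some core has at most
$$\Bigl(1-\alpha-\frac{(1-\alpha)^2}2+2\eta\Bigr)n^2\le(1-\alpha)n^2=\bar m+n$$
edges, and Observation 8 applies.

**Case 2:** $\bar m<n^2/100$. Let $g(y)=n-|R(y)|$, so that $\sum_yg(y)=\bar m$. Call a pair $\{u,y\}$ *thin* if $1\le|R(u)\cap R(y)|\le\sqrt n$. Every thin pair satisfies
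$$g(y)\ge|R(u)|-\sqrt n. \tag{5}$$
Let $W=\{u:|R(u)|\le n/4\}$, $w=|W|$ and $\gamma=\sum_{y\notin W}g(y)$. Note that $w\le n/75$.

Form an edge set $E_0$ as follows. Start with all edges whose tail is in $W$. For each thin pair $\{u,y\}$, choose $c\in R(u)\cap R(y)$, and add the edges from $\{u,y\}\setminus\{c\}$ to $c$. A thin pair adds at most one new edge for each of its ends outside $W$.

If both ends of a thin pair are outside $W$, then both have $g\ge n/5$ by (5). At most $5\gamma/n\le n/20$ vertices outside $W$ have this property. These pairs therefore add at most $(5\gamma/n)(n/20)=\gamma/4$ edges.

For $u\in W$ and $y\notin W$, the quantity $(n+2\sqrt n-2|R(u)|)+2g(y)$ is nonnegative. By (5), it is at least $n$ if the pair is thin. So the number of thin pairs of this kind is at most
$$\frac{n-w}n\sum_{u\in W}\bigl(n+2\sqrt n-2|R(u)|\bigr)+\frac{2w}n\gamma\ \le\ \sum_{u\in W}\bigl(n-2|R(u)|\bigr)+2w\sqrt n-\frac{w^2}2+\frac\gamma2.$$
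Here we used that each summand on the left is at least $n/2$. Since $2w\sqrt n-w^2/2\le2n$, and at most $\sum_{u\in W}|R(u)|$ edges have their tail in $W$, we obtain
$$|E_0|\le\sum_{u\in W}g(u)+\gamma+2n=\bar m+2n.$$

Add to $E_0$ a spanning in-tree and a spanning out-tree with a common root. Then include every other edge of $G$ independently with probability $1/2$. An edge of $M(G)$ that is not thin is lost with probability at most $(3/4)^{\sqrt n}$. So the result is a core with probability at least $1/2$, which gives at least $2^{m-\bar m-4n-1}$ cores. $\square$

*Proof of Theorem 4.* **Lower bound.** Let $G$ have $m$ edges and strong components $S_1,\dots,S_k$. Let $m_i$ and $\bar m_i$ count the present and absent edges inside $S_i$. Let $z$ be the number of non-adjacent pairs with ends in different components. Every other pair between components has one present and one absent edge. Therefore
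$$m-\bar m=\sum_i(m_i-\bar m_i)-2z. \tag{6}$$

Consider an ordered pair $(u,y)$ of non-adjacent vertices in different components. If they have a common child in the component of $y$, choose one such child $c$ and call the edge $y\to c$ *protected*. At most $2z$ edges are protected.

Replace each $G[S_i]$ by any one of its cores, and then restore all protected edges. We claim that the resulting graph $H$ is Markov equivalent to $G$. The two graphs have the same ancestral sets, and these are unions of components. By Lemma 5, it suffices to show the following: if $u,y\in F_G(c)$ with $c\in S_i$, then $u,y\in F_H(c')$ for some $c'\in S_i$.

- If $u,y\notin S_i$, take $c'=c$.
- If $u,y\in S_i$, use the definition of a core.
- Suppose $y\in S_i$ and $u\notin S_i$. The edge $y\to u$ is absent, since $u\to c$. If $u\to y$, take $c'=y$. Otherwise, the protected edge of $(u,y)$ supplies $c'$.

Each $H$ arises from at most $2^{2z}$ choices of cores. By Lemma 14 and (6),
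$$|\mathrm{MEC}(G)|\ge2^{m-\bar m-Cn}\ge2^{2m-n^2-Cn}.$$

**Upper bound.** Let $0\le s\le n$ with $n-s$ even. Start with a complete directed graph on a set $V_0$ of $s$ vertices. For $i=1,\dots,(n-s)/2$, form $V_i=V_{i-1}\cup\{a_i,b_i\}$, where both new vertices have parent set $V_{i-1}$. The resulting graph $G_s$ has $(n^2+s^2)/2-n$ edges.

Let $H\in\mathrm{MEC}(G_s)$ and $i\ge1$. The vertices $a_i,b_i$ are d-separated given $V_{i-1}$, but not given $V_{i-1}\cup\{v\}$ for any $v\notin V_i$. If such a $v$ were an ancestor of $V_i$ in $H$, then Lemma 5 would use the same moral graph for both statements. This is impossible, because enlarging a separator preserves separation. So $V_i$ is ancestral in $H$. By Lemma 5 again, $M(H[V_i])=M(G_s[V_i])$.

For $i\ge2$, the set $V_{i-1}$ is also ancestral in $H$, and $a_i,b_i$ are non-adjacent. Hence they have no children in $H[V_i]$. Their parents are therefore exactly their neighbors in $M(H[V_i])$, namely $V_{i-1}$. So $H$ can differ from $G_s$ only inside $V_1$, and
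$$|\mathrm{MEC}(G_s)|\le2^{(s+2)^2}.$$
This bound holds trivially when $s=n$.

Choose the least admissible $s$ for which $G_s$ has at least $m$ edges. Then either $s\le1$ or $(s-2)^2<2m-n^2+2n$. In both cases, $(s+2)^2\le\max\{0,2m-n^2\}+O(n)$. $\square$

## 6 Discussion

Our results separate the two sources of underdetermination used by Jahn et al. [2025]. Cycle reversals produce at most $n!$ graphs, and in a strongly connected graph they can be the only source up to density $7/20$. Beyond that density, underdetermined edges force a class of size $2^{\Omega(n^2)}$, with no assumption of randomness. The results are asymptotic. In particular, the regularity lemma makes the required size of $n$ in part (a) of Theorems 1 and 3, and the constant in Theorem 4, very large.

Three questions remain open. First, for strongly connected graphs with $\alpha n^2$ edges and $7/20<\alpha<1$, we have shown that $\log_2|\mathrm{MEC}(G)|\ge(\max\{\alpha-7/20,\,2\alpha-1\}-o(1))n^2$, but we have not determined the best coefficient. Second, below density $7/20$, we do not know at which density strongly connected graphs are first forced to have classes of size $2^{\Omega(n)}$. Third, the same extremal questions can be asked for graphs with latent confounders.

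# Proofs (Supplementary Material)

## A Proofs for Strongly Connected Graphs

**Proposition 10.** *Fix $\eta>0$, let $n$ be large, and let $G$ be strongly connected. There are sets $Q(c)\subseteq F(c)$ with $\sum_c|F(c)\setminus Q(c)|\le\eta n^2$, and a chargeable set $E^*$, such that $G$ has a core with at most $|E^*|+\eta n^2$ edges.*

*Proof.* We may assume $\eta<1$. Put $\rho=\eta/10$. Apply Lemma 7 to the bipartite graph on two copies of $V$ whose edges are the *incidences* $(y,c)$ with $y\in F(c)$.

Call an incidence $(y,c)$ between parts $U$ and $C$ *heavy* if $(U,C)$ is $\rho$-regular of density at least $2\rho$ and $|R(y)\cap C|\ge\rho|C|$. Call it *light* otherwise. There are at most $(\rho+2\rho+\rho)n^2$ light incidences. Let
$$Q(c)=\{y:(y,c)\text{ is heavy}\}.$$

Call a pair of vertices *thick* if it lies in at least $\rho^2n/K$ families. We claim that at most $\rho n^2$ pairs are neither split nor thick. Fix a vertex $y$ and a part $U$ on the first side. Suppose that some $Q(c)$ contains both $y$ and a vertex of $U$, and let $C$ be the part containing $c$. Then $Y=R(y)\cap C$ has at least $\rho|C|$ elements, and $(U,C)$ is $\rho$-regular of density at least $2\rho$. By regularity, fewer than $\rho|U|$ vertices $u\in U$ have $|R(u)\cap Y|<\rho|Y|$. Every other $u\in U\setminus\{y\}$ forms a thick pair with $y$. Summing over $U$ and $y$ proves the claim.

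We now assemble a core from four sets of edges.

1. Take a spanning in-tree and a spanning out-tree with a common root. This uses at most $2n$ edges.
2. Take all edges $y\to c$ for which $(y,c)$ is light. This uses at most $4\rho n^2$ edges.
3. Take at most $\rho n^2$ edges that keep every thick pair inside some family. To find them, sample each edge with probability $\rho/2$. The sample is small enough with probability at least $1/2$, and it fails a given thick pair with probability at most $(1-\rho^2/4)^{\rho^2n/K}=o(n^{-2})$.
4. For each edge $\{u,y\}$ of $M(G)$ that is not thick, choose $c$ with $u,y\in F(c)$. Take the edges from $\{u,y\}\setminus\{c\}$ to $c$.

The union is strongly connected and has moral graph $M(G)$.

In item 4, the pairs that are not split use at most $2\rho n^2$ edges. For a split pair, at most one of the incidences $(u,c)$ and $(y,c)$ is heavy, and the light ones were counted in item 2. Let $E^*$ be the set of heavy incidences chosen by split pairs. Map each of them to one pair that chose it. This map is injective, so $E^*$ is chargeable. The core has at most $|E^*|+7\rho n^2+2n\le|E^*|+\eta n^2$ edges. $\square$

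## B Proofs for Dense Graphs with Small Classes

We work in the setting of Definition 12 and put
$$t=\Bigl\lceil\frac{3\ln n}{\delta}\Bigr\rceil,\qquad h=\lceil\ln^4n\rceil,\qquad \kappa=\frac{e^{-4/\delta}}{20},\qquad \eta=\frac{(\kappa\delta)^2}{100}.$$
Implied constants may depend on $\delta$.

A *$\Lambda$-test* at a position $(u,i)$ is a list of nonempty subsets $T$ of $V\setminus(A_i\cup\{u\})$, each of size at most $3t$, such that $\sum_T1/|T|\le\Lambda$. The list may be empty. Its *support* is the union of $\{u\}$ and all its sets. A vertex $y\in A_i$ *passes* the test if it is adjacent to $u$ and has a non-neighbor in every set of the list.

**Lemma 15.** *With probability $1-o(1)$, the graph $\Gamma$ has the following properties.*

*(i) No two blocks contain $t$-element subsets that are completely joined to each other.*

*(ii) If $U\subseteq V\setminus A_i$ and $|U|\le3t$, then $|N_i(U)|\le p^{|U|}n+n^{2/3}$.*

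*(iii) Every $4$-test is passed by at least $\kappa n$ vertices.*

*(iv) Let $i\ne j$, $u_1,\dots,u_h\in A_j$ and $y_1,\dots,y_h\in A_i$. Take any $(4/\eta)$-tests at the $2h$ positions $(u_a,i)$ and $(y_b,j)$ that have pairwise disjoint supports. Then some $u_a$ and $y_b$ pass each other's tests.*

*Proof.* Property (i) fails with probability at most $6n^{2t}p^{t^2}\le6n^{-t}$. For (ii), Hoeffding's inequality bounds the failure probability for a given $U$ by $e^{-2n^{1/3}}$, and there are $n^{O(t)}$ choices of $U$.

For constant $\Lambda$, a $\Lambda$-test has at most $3t\Lambda$ sets. So there are $e^{O(\ln^3n)}$ such tests. For $k\ge1$ we have $p^{-k}\ge1+\delta k$, and therefore
$$\frac1{1-p^k}=1+\frac1{p^{-k}-1}\le e^{1/(\delta k)}.$$
By Harris's inequality, a given $y\in A_i$ has a non-neighbor in every set of the test with probability at least $e^{-\Lambda/\delta}$. This event is independent of whether $y$ is adjacent to $u$.

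Different vertices pass a given test independently. For a $4$-test, the expected number that pass is at least $pe^{-4/\delta}n/11>1.5\kappa n$. So (iii) fails for a given test with probability $e^{-\Omega(n)}$, which suffices for the union bound.

In (iv), the event for $(a,b)$ has probability at least $pe^{-8/(\eta\delta)}$. It depends only on pairs between the two corresponding supports, so these $h^2$ events are independent. All of them fail with probability $e^{-\Omega(h^2)}$, while the tests can be chosen in $e^{O(h\ln^3n)}=e^{o(h^2)}$ ways. $\square$

**Proposition 13.** *With probability $1-o(1)$, the following holds. If $n$ cross-complete sets, repetitions allowed, cover all edges of $\Gamma$, then they are the stars of a scheme with exactly $n$ positions.*

*Proof.* Assume the properties in Lemma 15, and fix such a cover. Repeated sets count as different members.

For each member $K$, choose an index $i$ that maximizes $|K\cap A_i|$, and call it the *home* of $K$. The *head* of $K$ is $U(K)=K\setminus A_i$. By (i), every head has at most $3t$ vertices. Every vertex of $K\cap A_i$ is adjacent to the whole head.

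Let $X$ be the set of vertices that lie in more than $\sqrt n$ heads. Then $|X|\le3t\sqrt n$. The *reduced head* of $K$ is $U'(K)=U(K)\setminus X$. We say that $K$ *serves* the position $(u,i)$ if it has home $i$ and $U'(K)=\{u\}$.

**Step 1: some scheme has at most $6\eta n$ unserved positions.**

It suffices to show that, for all $i\ne j$, one of $A_j\times\{i\}$ and $A_i\times\{j\}$ contains at most $\eta n$ unserved positions. Suppose that both contain more.

Define the *load* of a vertex $u$ as the sum of $1/|U'(K)|$ over all members with $u\in U'(K)$. The total load is at most $n$, so at most $\eta n/2$ vertices have load above $2/\eta$. Hence each of the two sets contains at least $\eta n/3$ unserved positions whose vertex lies outside $X$ and has load at most $2/\eta$. Call these positions *candidates*.

For a candidate $(u,i)$, list the sets $U'(K)\setminus\{u\}$ over all members with home $i$ and $u\in U'(K)$. They are nonempty because the position is unserved. Since $1/(k-1)\le2/k$ for $k\ge2$, they form a $(4/\eta)$-test. Define tests for the candidates $(y,j)$ in the same way.

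For $v\notin X$, let $\Sigma(v)$ be the union of $\{v\}$ and all reduced heads containing $v$. Then $|\Sigma(v)|\le1+3t\sqrt n$, and $v'\in\Sigma(v)$ if and only if $v\in\Sigma(v')$. If $v$ is the vertex of a candidate, then $\Sigma(v)$ contains the support of its test, and the load bound gives $|\Sigma(v)|=O(t^2)$. So $\Sigma(v)$ meets $\Sigma(v')$ for only $O(t^3\sqrt n)$ vertices $v'$. We can therefore greedily choose $h$ candidates on each side such that all $2h$ sets $\Sigma$ are pairwise disjoint.

By (iv), there are chosen candidates $(u,i)$ and $(y,j)$ whose vertices pass each other's tests. In particular, $uy$ is an edge, so it lies in some member $K$. Since $u,y\notin X$ and $\Sigma(u)\cap\Sigma(y)=\emptyset$, they are not both in the head of $K$. By symmetry, assume that $y$ is not. Then $K$ has home $i$, $u\in U'(K)$, and $y$ is adjacent to all of $U'(K)\setminus\{u\}$. So $y$ fails the test at $(u,i)$, a contradiction.

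Fix a scheme $P$ with at most $6\eta n$ unserved positions. Let $D$ be the set of positions $(u,i)\in P$ for which no member has home $i$ and head exactly $\{u\}$. Put $z=|D|$.

**Step 2: $z=0$.**

For each $(u,i)\in P\setminus D$, select one member with home $i$ and head $\{u\}$. Call the unselected members *spare*. Since $|P|\ge n$, at most $z$ members are spare.

Call a member with home $j$ *backward* if its reduced head contains a vertex $y$ with $(y,j)\notin P$. Selected members are not backward, and neither are members that serve a position of $P$. Each member serves at most one position. So at most $\min\{z,6\eta n\}$ members are backward.

Suppose that $z>0$. For $(u,i)\in D$, consider the members with home $i$ whose head contains $u$. They are spare, and their heads have at least two vertices. Let $\ell(u,i)$ be the sum of $1/|U(K)|$ over these members. Each spare member contributes at most $1$ to $\sum_{D}\ell$. So at least $z/2$ positions of $D$ have $\ell\le2$. At each such position, the sets $U(K)\setminus\{u\}$ form a $4$-test.

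Let $\mathcal L$ be the set of edges $uy$ such that $(u,i)$ is one of these positions and $y\in A_i\setminus X$ passes its test. Each edge of $\Gamma$ corresponds to just one position of $P$. By (iii),
$$|\mathcal L|\ge\frac z2\,(\kappa n-|X|)\ge\frac{\kappa}{3}\,zn. \tag{7}$$

Take such an edge $uy$, with $u\in A_j$ and $y\in A_i$, and a member $K$ containing it. Since $(u,i)\in D$ and $(y,j)\notin P$, the member $K$ is spare. Its home is not $i$, because $y$ passes the test. Hence $y\in U'(K)$, and there are two possibilities.

- The vertex $u$ also lies in the head of $K$. Over all spare members, this accounts for at most $9t^2z$ edges.
- The home of $K$ is $j$, so $K$ is backward.

In the second case, $u$ lies in $N_j(U(K))$ and is one of the at most $z$ vertices occurring in $D$. By (ii), a backward member with a head of size $k$ accounts for at most
$$k\min\{z,\ p^kn+n^{2/3}\}\le kp^{k/2}\sqrt{zn}+3tn^{2/3}\le\frac{\sqrt{zn}}{\delta}+3tn^{2/3}$$
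such edges. The last step uses $ke^{-\delta k/2}\le1/\delta$. The number of backward members is at most $z$ and at most $\sqrt{6\eta zn}$. Altogether,
$$|\mathcal L|\le9t^2z+3tn^{2/3}z+\frac{\sqrt{6\eta}}{\delta}\,zn=\Bigl(\frac{\sqrt6}{10}\kappa+o(1)\Bigr)zn.$$
This contradicts (7), so $z=0$.

Every position of $P$ now has its own selected member. Hence $|P|=n$, and all members are selected. The member selected for $(u,i)$ is contained in the star of $(u,i)$. No other member contains an edge from $u$ to $A_i$, so it equals that star. $\square$
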